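# Classifying Behavioral State Abstractions for Sample-Efficient Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

What must a state abstraction retain about good behavior for reinforcement learning to be sample efficient? We settle this question for every abstraction criterion that depends only on optimal advantages and treats actions symmetrically. The answer is one optimal action and one number: the *mean gap*, the average loss of the available actions. A criterion that preserves both permits learning from polynomially many episodes, for any state space and dynamics. One that preserves an optimal action but can merge two different mean gaps, however close, requires exponentially many episodes in the number of abstract states. Without a preserved optimal action, no finite bound exists. For two actions we also determine the dependence on the horizon $H$: it is polynomial, $\exp(\tilde\Theta(\sqrt H))$ or $\exp(\Theta(H))$, according to how far the criterion distorts the mean gap.

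## 1. Introduction

A representation can express a good policy and still leave that policy hard to find. The distinction matters for transfer, where an agent inherits a representation and must then learn from its own rewards.

Asadi, Abel and Littman (2020) learn a discrete abstraction of a continuous state space by imitating demonstrators, and pass it to tabular Q-learning on unseen tasks. Their theory concerns the policies that the abstraction can express. They leave open how the kind of abstraction governs the sample complexity of learning. Two extremes are understood. Preserving all optimal action values is enough (Dong et al., 2019), and preserving only the optimal action is not (Krishnamurthy et al., 2016). A demonstrator can reveal much more than the optimal action, but its choices need not reveal any value, since reward shaping changes values without changing behavior.

We locate the exact boundary among abstractions of this kind. Call $V^*(s)-Q^*(s,a)$ the *gap* of action $a$. We prove that a criterion based on gaps has polynomial sample complexity **if and only if** it preserves an optimal action and the average of the gaps. Table 1 lists some consequences. For instance, preserving every gap to within one percent is insufficient, while preserving an optimal action and the exact average is sufficient.

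| What merged states share | Worst-case episodes |
|---|---|
| The greedy policy | $e^{\Theta(K)}$ |
| The full ranking of the actions | $e^{\Theta(K)}$ |
| Every gap, clipped at a fixed level | $e^{\Theta(K)}$ |
| Every gap, to within a factor $1.01$ | $e^{\Theta(K)}$ |
| The Boltzmann policy | polynomial |
| One optimal action and the mean gap | polynomial |

*Table 1. Sample complexity with $K$ abstract states, horizon $K^2$, a fixed action set and a small fixed accuracy.*

The positive result uses the mean gap to turn random rollouts into unbiased estimates of optimal values. The negative result shows that any freedom in the mean gap lets an environment conceal the learner's mistakes. Section 4 gives the algorithm, and Section 5 proves the classification (Theorems 3 and 4).

## 2. Background

We consider episodic Markov decision processes (MDPs) with an arbitrary state space and $A\ge2$ actions. Each action produces a reward together with a next state or termination. The state records the step number, episodes last at most $H$ steps, and $\sum_h|r_h|\le R$ along every trajectory. Quantities indexed by steps after termination are zero.

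Write $J(\pi)$ for the expected return and $J^*$ for its optimum. A bar denotes the average over actions. The gap and the mean gap are
$$g(s,a)=V^*(s)-Q^*(s,a),\qquad \bar g(s)=V^*(s)-\bar Q^*(s),$$
and both lie in $[0,2R]$. Telescoping gives the performance difference identity (Kakade and Langford, 2002):
$$J^*-J(\pi)=\mathbb E_\pi\sum_h g(s_h,a_h).\tag{1}$$

A *gap vector* is an element of $\mathbb R^A$ with smallest entry zero. A *behavioral criterion* $\mathcal F$ is a nonempty family of nonempty sets of gap vectors, such that permuting the actions maps members to members. An abstraction $\phi:\mathcal S\to\mathcal C$ *satisfies* $\mathcal F$ if, for each $c$, the vectors $g(s,\cdot)$ with $\phi(s)=c$ all lie in one member of $\mathcal F$. The abstract process need not be Markov.

This definition captures exact imitation. Suppose a demonstrator draws actions from $\sigma(g(s,\cdot))$, where $\sigma$ treats actions symmetrically. A policy over abstract states can reproduce it precisely when $\phi$ satisfies the criterion formed by the level sets of $\sigma$. Also, potential-based shaping adds an arbitrary state-dependent constant to $Q^*(s,\cdot)$ (Ng et al., 1999). So every symmetric rule for grouping $Q^*$-vectors that is unaffected by shaping is a behavioral criterion.

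Two properties of $\mathcal F$ will matter.

- It *preserves an optimal action* if the vectors in each member have a common zero coordinate.
- Its *distortion* $\rho$ is the least number at least $1$ such that $\bar g\le\rho\,\bar g'$ whenever $g,g'$ lie in one member. If there is no such number, $\rho=\infty$. Thus $\rho=1$ means that the mean gap is preserved.

For $\varepsilon\in(0,1)$, let $N_{\mathcal F}(K,H,\varepsilon)$ be the least number of episodes after which some learner outputs, with probability at least $3/4$, a policy with $J^*-J(\pi)\le\varepsilon R$. The guarantee must hold for every $R$, every MDP, and every $\phi$ that satisfies $\mathcal F$ with at most $K$ abstract states. The learner knows $R$ and $\phi$, sees the ground states, and may output any policy. Our algorithms use only abstract states, actions and rewards.

## 3. Related Work

Li et al. (2006) organize abstractions by the quantities they preserve. They show that Q-learning finds an optimal policy when an optimal action and its value are preserved, and can fail when only the action is. Abel et al. (2016) bound the value lost by approximate abstractions, including one based on Boltzmann distributions. Majeed and Hutter (2018) and Eberhard et al. (2026) prove convergence of Q-learning and a variant of it in non-Markov abstractions. These results concern representation or limiting behavior, whereas ours concern the best possible number of episodes.

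Dong et al. (2019) prove polynomial regret when the abstraction preserves $Q^*$. Cao and Zhou (2024) study abstractions that preserve differences of action values, and note that planning in the aggregated model can then fail. Preserving all optimal differences is the finest behavioral criterion. Under it, (1) is linear in a table of unknown gaps. Our sufficient condition allows individual gaps to vary within an abstract state, so that this linearity is lost.

Combination locks show that realizing an optimal policy is insufficient (Krishnamurthy et al., 2016; Du et al., 2020). Jia et al. (2023), Krishnamurthy et al. (2025) and Li et al. (2026) study what a policy class alone guarantees. A lock merges states where a decision is critical with states where it is irrelevant. Our lower bound must work with any two prescribed gap vectors of different means, including nearly equal ones.

Several ingredients come from earlier work. Optimistic elimination through linear constraints is due to Jiang et al. (2017), and was extended by Du et al. (2021). Correcting returns by sums of advantages appears in Pan et al. (2022). Random termination is used to hide information by Wang et al. (2021). Li (2026) obtains $\exp(\Theta(\sqrt H))$ bounds for policy learning with exploratory resets, using a key repeated across blocks and a blockwise form of policy search by dynamic programming (Bagnell et al., 2003). We use both block devices, without resets. To our knowledge, the mean-gap condition, its necessity and the resulting classification are new.

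Finally, Arora et al. (2020) analyze representations learned from demonstrations when the downstream task is also imitation. Agarwal et al. (2023) analyze transfer to reinforcement learning under low-rank dynamics. We place no restriction on the dynamics.

## 4. Algorithm

Rescale rewards so that $R=1$. Applying (1) from a state $s$ to the uniformly random policy gives
$$V^*(s)=\mathbb E_{\rm unif}\Big[\sum_t\big(r_t+\bar g(s_t)\big)\ \Big|\ s\Big].$$
A guess for the table of mean gaps therefore turns every random rollout into an estimate of $V^*$, even though $V^*$ may be an arbitrarily complicated function. We use these estimates to test guesses for the optimal actions.

The method works somewhat more generally. We allow a stochastic abstraction, as Asadi et al. do, with a fresh draw $c_h\sim\phi(\cdot\mid s_h)$ at each step. We also let the preserved number be $V^*-\lambda\bar Q^*$ for a known $\lambda\in[0,1]$. The mean gap is the case $\lambda=1$.

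A *hypothesis* $f=(\theta,\beta,v)$ consists of an action table $\theta:\mathcal C\to[A]$, a table $\beta\in[-2,2]^K$, and a proposed optimal return $v\in[-1,1]$. Along an episode define
$$Y_h=r_h+\beta(c_{h+1})+\lambda Y_{h+1},$$
with $Y_h=r_h$ at the final step. A *trial* of an action table $\pi$ uses two episodes.

1. Act uniformly at random throughout, and set $U=\beta(c_1)+\lambda Y_1$.
2. Draw $h$ uniformly from $[H]$. Follow $\pi$ for $h-1$ steps and then act uniformly. Set
$$W=\beta(c_h)+\big(\lambda-A\,\mathbf 1\{a_h=\theta(c_h)\}\big)Y_h,$$
or $W=0$ if the episode ends before step $h$.

The trial assigns every hypothesis the score $X(f)=v-U+HW$.

Put $D=2+K+AK+AK^2$ and $B=8AH^2$. Let $n$ be the least positive integer with $2^n>(1+4n^2B^2/\varepsilon^2)^D$, so that $n=O(D\log(DB/\varepsilon))$. For failure probability $\delta$, put
$$\tau=\frac{\varepsilon}{2\sqrt n},\qquad m=\Big\lceil\frac{8B^2}{\tau^2}\ln\frac{4n}{\delta}\Big\rceil .$$

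**Mean-Gap Elimination.** For $k=1,\dots,n$:

1. Among hypotheses with $|\hat L_j(f)|\le\tau$ for all $j<k$, choose $f_k=(\theta_k,\beta_k,v_k)$ with the largest $v$. Stop if none exists.
2. Run $m$ trials of $\theta_k$, and let $\hat L_k(f)$ be the average score of $f$.
3. If $\hat L_k(f_k)\le\varepsilon/2$, output $\theta_k$ and stop.

Step 1 can be carried out with $A^K$ linear programs. Our guarantee concerns episodes and not running time.

## 5. Theory

The argument has four parts. We first show that the scores are linear in a short vector, which limits the number of rounds. We then build a hard family of MDPs from any two gap vectors with different means. Together these results give the classification. Last, we determine the role of the horizon for two actions.

### 5.1 The mean gap is sufficient

Say that $\phi$ has *error at most $\eta$* if there are $\theta^*$ and $\beta^*\in[-2,2]^K$ such that, for every policy $\pi$ and step $h$,
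$$\mathbb E_\pi|u(s_h)|\le\eta,\qquad \mathbb E_\pi\sum_c\phi(c\mid s_h)\,g(s_h,\theta^*(c))\le\eta,$$
where $u(s)=V^*(s)-\lambda\bar Q^*(s)-\sum_c\phi(c\mid s)\beta^*(c)$. Let $f^*=(\theta^*,\beta^*,J^*)$, and let $L_\pi(f)$ be the expected score of $f$ in a trial of $\pi$.

**Lemma 1.** *Suppose $\phi$ has error at most $\eta$. Then:*

1. *$L_\theta(f)=v-J(\theta)$ for every $f=(\theta,\beta,v)$.*
2. *$|L_\pi(f^*)|\le3H^2\eta$ for every $\pi$.*
3. *$X(f)=\langle x,w(f)\rangle$ for vectors in $\mathbb R^D$, where $x$ depends only on the trial, $w(f)$ depends only on $f$, $\|x\|_1\le B/2$ and $\|w(f)\|_\infty\le2$.*

*Proof.* Define by backward recursion
$$V_\beta(s)=\sum_c\phi(c\mid s)\beta(c)+\lambda\bar Q_\beta(s),\qquad Q_\beta(s,a)=\mathbb E[r+V_\beta(s')\mid s,a].$$
When later actions are uniform, induction shows that $Y_h$ has conditional mean $Q_\beta(s_h,a_h)$. Hence $\mathbb EU=\mathbb EV_\beta(s_1)$. Since $a_h$ is uniform, the conditional mean of $W$ given $s_h=s$ is
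$$e_f(s):=V_\beta(s)-\sum_c\phi(c\mid s)Q_\beta(s,\theta(c)).$$
Therefore
$$L_\pi(f)=v-\mathbb EV_\beta(s_1)+\sum_h\mathbb E_\pi e_f(s_h).\tag{2}$$

For $\pi=\theta$, the $h$th summand is $\mathbb E_\theta[V_\beta(s_h)-r_h-V_\beta(s_{h+1})]$. The sum telescopes, proving the first claim.

For the second claim, let $\zeta=V^*-V_{\beta^*}$. Then $\zeta(s)=u(s)+\lambda\,\mathbb E\zeta(s')$, where $s'$ follows a uniform action. Unroll this recursion. A policy followed by uniform actions is again a policy, so $\mathbb E_\pi|\zeta(s_h)|\le(H-h+1)\eta$ for every $\pi$. Moreover,
$$e_{f^*}(s)=\sum_c\phi(c\mid s)g(s,\theta^*(c))-\zeta(s)+\mathbb E\zeta(s'),$$
where $s'$ now follows one step of $\theta^*$. Each summand in (2) is thus at most $\eta+H\eta+(H-1)\eta=2H\eta$ in absolute value. The remaining term is $\mathbb E\zeta(s_1)$, so $|L_\pi(f^*)|\le H\eta+2H^2\eta\le3H^2\eta$.

For the third claim, let $w(f)$ list the $D$ numbers
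$$1,\quad v,\quad\beta(c),\quad\mathbf 1\{\theta(c)=a\},\quad\mathbf 1\{\theta(c)=a\}\beta(c').$$
Each $Y_h$ is affine in $\beta$, with coefficients whose absolute values sum to at most $H$. So $X(f)$ is linear in $w(f)$, and
$$\|x\|_1\le1+(1+H)+H\big(1+(A+1)H\big)\le4AH^2.\qquad\square$$

The next lemma is a standard determinant argument.

**Lemma 2.** *Let $x_k,w_k\in\mathbb R^D$ for $k\le n$ satisfy $\|x_k\|_2\le B/2$ and $\|w_k\|_2\le2\sqrt D$. Suppose that $|\langle x_j,w_k\rangle|\le\tau$ for $j<k$, and that $\langle x_k,w_k\rangle\ge\tau\sqrt n$. Then $2^n\le(1+nB^2/\tau^2)^D$.*

*Proof.* Let $\Sigma_k=\frac{\tau^2}{4D}I+\sum_{j<k}x_jx_j^\top$. Then $w_k^\top\Sigma_kw_k\le n\tau^2$, so Cauchy–Schwarz gives $x_k^\top\Sigma_k^{-1}x_k\ge1$. Hence $\det\Sigma_{k+1}\ge2\det\Sigma_k$. The AM–GM inequality for the eigenvalues gives $\det\Sigma_{n+1}/\det\Sigma_1\le(1+nB^2/\tau^2)^D$. $\square$

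**Theorem 1.** *Suppose $\phi$ has error at most $\eta=\tau/(6H^2)$, which is $\tilde\Theta\big(\varepsilon/(H^2K\sqrt A)\big)$. With probability at least $1-\delta$, Mean-Gap Elimination outputs an $\varepsilon$-optimal policy within*
$$2nm=\tilde O\big(A^4K^4H^4/\varepsilon^2\big)$$
*episodes.*

*Proof.* Scores lie in $[-B,B]$, and $f_k$ is chosen before the data of round $k$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat L_k(f)-L_{\theta_k}(f)|\le\tau/2$$
for every round $k$ and both $f\in\{f^*,f_k\}$. Assume this event.

Lemma 1 gives $|\hat L_k(f^*)|\le\tau$. So $f^*$ is never eliminated, and $v_k\ge J^*$. If the algorithm outputs $\theta_k$, then
$$\begin{aligned}J^*-J(\theta_k)&\le v_k-J(\theta_k)\\&=L_{\theta_k}(f_k)&&\text{(Lemma 1)}\\&\le\varepsilon/2+\tau/2\le\varepsilon&&\text{(stopping rule).}\end{aligned}$$

Suppose instead that all $n$ rounds pass without an output. Let $x_k$ be the average trial vector in round $k$, and let $w_k=w(f_k)$. Since $\varepsilon/2=\tau\sqrt n$, these vectors satisfy the hypotheses of Lemma 2. Its conclusion contradicts the definition of $n$. $\square$

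### 5.2 The mean gap is necessary

Our exponential lower bounds use the following observation.

**Lemma 3.** *Let $M_\omega$ be a random MDP that pays reward only at termination. Suppose that its states, transitions, abstraction and bound $R$ do not depend on $\omega$, and that $J^*\ge2\varepsilon R$ for every $\omega$. Suppose also that any policy chosen independently of $\omega$ earns a nonzero reward with probability at most $p$, averaged over $\omega$. Then a learner that succeeds with probability $3/4$ on every $M_\omega$ needs at least $3/(4p)-1/\varepsilon$ episodes.*

*Proof.* Run the learner for $T$ episodes with all rewards replaced by zero. Its trajectories and its output $\pi_0$ are independent of $\omega$. Couple this run with the real one. They agree unless one of these trajectories earns a nonzero reward, which has probability at most $Tp$.

If $\pi_0$ succeeds in $M_\omega$, its return is at least $\varepsilon R$, so it earns a nonzero reward there with probability at least $\varepsilon$. By Markov's inequality, this occurs with probability at most $p/\varepsilon$. Hence $3/4\le Tp+p/\varepsilon$. $\square$

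The construction below gives the learner a hidden budget, equal to $V^*$, and charges each action its gap. To an uninformed learner every action is effectively random, so its expected charge is the mean gap. With two different means available, the environment can steer the budget to about half of its initial level. It then ends half of the episodes with no reward and doubles the budget of the rest. Repeating this makes informative episodes exponentially rare.

**Theorem 2.** *If $\mathcal F$ has distortion $\rho>1$, there is $c>0$ such that $N_{\mathcal F}(K,K^2,1/(8A))\ge e^{cK}$ for all large $K$. This holds even if the learner knows the transitions.*

*Proof.* Choose $g^0,g^1$ in one member of $\mathcal F$, with means $\mu_0<\mu_1$. Let $G$ be the largest entry of either vector. Assume $K\ge8$, and put
$$\Delta=\mu_1-\mu_0,\qquad P=K(\mu_0+\mu_1),\qquad I=\Big[P-\frac{K\Delta}2,\ P+\frac{K\Delta}2\Big].$$
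For $\Phi\in I$ we have $\Phi-P/2\in[K\mu_0,K\mu_1]$. So there is an integer $k(\Phi)\in\{0,\dots,K\}$ with
$$0\le\Phi-P/2-K\mu_0-k(\Phi)\Delta<\Delta.\tag{3}$$

*Construction.* An episode has at most $K$ blocks of $K$ steps. The state is the sequence of actions so far, and the abstract state is the position $i\in[K]$ within the current block. The hidden parameter consists of independent uniform permutations $\omega_1,\dots,\omega_K$ of the actions.

The first block starts with budget $P$. In a block that starts with budget $\Phi\in I$, action $a$ at position $i$ lowers the budget by
$$g^1(\omega_i(a))\ \text{ if }i\le k(\Phi),\qquad g^0(\omega_i(a))\ \text{ otherwise.}$$
Let $\Psi$ be the budget after the block, and let $\Phi'$ be the point of $I$ nearest to $2\Psi$. A fair coin is then tossed.

- On tails, the episode ends with reward $2\Psi-\Phi'$.
- On heads, the next block starts with budget $\Phi'$. After the last block, heads instead ends the episode with reward $\Phi'$.

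There are no other rewards. For fixed $\omega$ the budget is a function of the state, so this is an MDP. Its transitions do not depend on $\omega$.

*The abstraction satisfies $\mathcal F$.* We claim that $V^*$ equals the current budget. The two outcomes of a coin average to $\Psi$. By backward induction, $Q^*(s,a)$ is therefore the budget at $s$ minus the charge for $a$. Some action has charge zero, which proves the claim. The gap vector at position $i$ is thus $g^0\circ\omega_i$ or $g^1\circ\omega_i$, and these lie in one member of $\mathcal F$.

*Scale.* We have $I\subseteq[0,2KG]$ and $\Psi\in[-KG,2KG]$, so we may take $R=4KG$. Since $G\le A\mu_1$,
$$J^*=P\ge K\mu_1\ge R/(4A).$$

*Nonzero rewards are rare.* Fix a policy independently of $\omega$. Rewards arrive only at termination, so its actions and the coins are independent of $\omega$. Condition on them, and let $a_1,\dots,a_K$ be the actions in the final block played. For each fixed $k\in\{0,\dots,K\}$, the sum
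$$S_k=\sum_{i\le k}g^1(\omega_i(a_i))+\sum_{i>k}g^0(\omega_i(a_i))$$
has independent terms in $[0,G]$ and mean $K\mu_0+k\Delta$. By Hoeffding's inequality, all $K+1$ sums are within $K\Delta/8$ of their means, except with probability at most $2(K+1)e^{-K\Delta^2/(32G^2)}$. The union over $k$ accounts for the dependence of $k(\Phi)$ on $\omega$.

On this event, (3) and $\Psi=\Phi-S_{k(\Phi)}$ give
$$|\Psi-P/2|\le\Delta+K\Delta/8\le K\Delta/4.$$
So $2\Psi\in I$, and tails pays zero. The episode ends on heads with probability $2^{-K}$. Lemma 3 now applies with $\varepsilon=1/(8A)$ and
$$p=2^{-K}+2(K+1)e^{-K\Delta^2/(32G^2)}.\qquad\square$$

### 5.3 The classification

**Theorem 3.** *Every behavioral criterion $\mathcal F$ falls into exactly one of three cases.*

1. *It preserves an optimal action and $\rho=1$. Then $N_{\mathcal F}(K,H,\varepsilon)=\tilde O(A^4K^4H^4/\varepsilon^2)$.*
2. *It preserves an optimal action and $\rho>1$. Then there is $c>0$ such that, for all large $K$, all $H\ge K^2$ and all $\varepsilon\le1/(8A)$,*
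$$e^{cK}\le N_{\mathcal F}(K,H,\varepsilon)\le O\big(A^KK\log A/\varepsilon^2\big).$$
3. *It does not preserve an optimal action. Then $N_{\mathcal F}(1,1,\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

*Proof.* In the first case, $\phi$ has error zero for $\lambda=1$, so Theorem 1 applies.

In the second case, Theorem 2 gives the lower bound. One of the $A^K$ action tables is optimal, and evaluating each on $O(K\log A/\varepsilon^2)$ episodes gives the upper bound.

In the third case, some member contains, for each action $a$, a vector $g^a$ with $g^a(a)>0$. Let $\kappa=\min_ag^a(a)$, and let $R$ be the largest entry of these vectors. Take a one-step MDP with $S$ equally likely states and one abstract state. Give each state an independent uniform hidden label $j\in[A]$, and let action $a$ pay $-g^j(a)$ there.

After $T$ episodes, at least $S-T$ labels remain independent of the learner's output. At those states its losses are conditionally independent and bounded, with means at least $\kappa/A$. For fixed $T$, its overall loss therefore exceeds $\kappa/(2A)$ with probability tending to one as $S\to\infty$. No finite $T$ suffices when $\varepsilon\le\kappa/(2AR)$. $\square$

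### 5.4 The horizon

Theorem 2 uses a quadratic horizon. The next lemma shows that, for some criteria, this is necessary up to a logarithm. It adapts the block method of Li (2026), with exploration policies found by the learner in place of resets.

**Lemma 4.** *Let $R=1$ and $1\le\rho<\infty$. Suppose there are vectors $\gamma_c\in[0,2]^A$ with $\gamma_c(a)\le g(s,a)\le\rho\gamma_c(a)$ whenever $\phi(s)=c$. For any $b\in[H]$, put $q=\lceil H/b\rceil$ and $Z=KH$. Then $\big(A^b(4\rho Z)^q/\varepsilon\big)^{O(1)}$ episodes suffice to find an $\varepsilon$-optimal policy with probability $3/4$.*

*Proof.* An action with zero gap at one state of $c$ has $\gamma_c(a)=0$, and hence has zero gap throughout $c$. Let $\theta^*$ choose such actions.

Call a pair $z=(c,h)$ a *cell*. In this proof, a table assigns an action to each of the $Z$ cells, and $d^\pi(z)$ is the probability that $\pi$ is in abstract state $c$ at step $h$. Divide the steps into $q$ consecutive blocks of length at most $b$, and set $\xi=\varepsilon/(6\rho(4\rho Z)^q)$.

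For each cell we maintain a table $\pi_z$ and a number $p(z)\ge\xi$ such that $d^{\pi_z}(z)\ge p(z)-\xi$. Initially $p(z)=\xi$ and $\pi_z$ is arbitrary.

A *pass* constructs a table $\hat\pi$ from the last block to the first. For a cell $z=(c,h)$ in the current block and a table $\sigma$, let $[z,\sigma]$ follow $\pi_z$ before step $h$, then $\sigma$ until the block ends, and then $\hat\pi$. Estimate $J([z,\sigma])$ and $d^{[z,\sigma]}(z')$ within $\xi$ for all such $z$, all $\sigma$ and all $z'$. This can be done by playing uniformly in place of $\sigma$ and using importance weights, which are at most $A^b$. Then proceed as follows.

- If an estimate of some $d^{[z,\sigma]}(z')$ exceeds $2p(z')$, replace $p(z')$ by that estimate, set $\pi_{z'}=[z,\sigma]$, and start a new pass.
- Otherwise, define $\hat\pi$ on the block by a $\sigma$ that maximizes the estimate of $\sum_zJ([z,\sigma])$.

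While the estimates are accurate, the invariant holds and every $p(z)\le2$. So there are at most $1+Z\log_2(2/\xi)$ passes, and we stop the algorithm at that limit. By Hoeffding's inequality and a union bound over passes, cells and the $A^Z$ tables, $\mathrm{poly}(A^b,Z,1/\xi)$ episodes make all estimates accurate with probability $3/4$. In the pass that finishes, $d^{[z,\sigma]}(z')\le3p(z')$ throughout.

Let $E_j$ be the sum of $p(z)\gamma_c(\hat\pi(z))$ over cells $z=(c,h)$ in blocks $j,\dots,q$, with $E_{q+1}=0$. Let $\ell(z,\sigma)$ be the expected sum of gaps under $[z,\sigma]$ from step $h$ onward. By (1), $J([z,\sigma])+\ell(z,\sigma)$ does not depend on $\sigma$. Summing over the cells of block $j$,
$$\begin{aligned}E_j-E_{j+1}-2Z\xi&\le\sum_z\ell(z,\hat\pi)&&\text{(the invariant)}\\&\le\sum_z\ell(z,\theta^*)+2Z\xi&&\text{(choice of }\hat\pi\text{)}\\&\le3\rho ZE_{j+1}+2Z\xi&&(\theta^*\text{ incurs no gap).}\end{aligned}$$
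Thus $E_j\le4\rho Z(E_{j+1}+\xi)$, and so $E_1\le2\xi(4\rho Z)^q$. For a cell $z$ at step one, $[z,\hat\pi]=\hat\pi$. Hence $d^{\hat\pi}\le3p$, and (1) gives $J^*-J(\hat\pi)\le3\rho E_1\le\varepsilon$. $\square$

**Theorem 4.** *Let $A=2$, and let $\mathcal F$ preserve an optimal action. Fix $\varepsilon\le1/16$, and let $H\le K\le H^{O(1)}$. As $H\to\infty$,*
$$\ln N_{\mathcal F}(K,H,\varepsilon)=\begin{cases}O(\log H)&\text{if }\rho=1,\\ \Omega(\sqrt H)\text{ and }O(\sqrt{H\log H})&\text{if }1<\rho<\infty,\\ \Theta(H)&\text{if }\rho=\infty.\end{cases}$$

*Proof.* The first case follows from Theorem 3.

In the second case, Theorem 2 with $\lfloor\sqrt H\rfloor$ abstract states gives the lower bound. In each abstract state, one action always has gap zero and the other has gap $2\bar g(s)$. So Lemma 4 applies with $\gamma_c(a)=\inf_{\phi(s)=c}g(s,a)$. Taking $b=\lceil\sqrt{H\ln H}\rceil$ gives the upper bound.

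In the third case, importance sampling from uniform episodes evaluates all $2^K$ action tables in $O(4^HK/\varepsilon^2)$ episodes. For the lower bound, some member contains $(0,x)$ and $(0,y)$ with $y>0$ and $Hx\le2^{-H}y$. Take a binary tree of depth $H$, let $\phi$ be the step number, and draw a uniform hidden action string. Charge $y$ for the first departure from this string and $x$ for each later one. Put $R=y+Hx$. At the end, pay $R$ with probability $1-(\text{total charge})/R$, and pay zero otherwise.

The gaps equal the charges, so $\phi$ satisfies $\mathcal F$, and $J^*=R$. Lemma 3 applies with $p=2^{-H}+Hx/R\le2^{1-H}$. $\square$

## 6. Examples

We report no experiments. This section applies the theorems to three questions about particular abstractions.

### 6.1 Demonstrators

The greedy policy and the full ranking both merge $(0,1,\dots,1)$ with $(0,2,\dots,2)$. Clipping at level $M>0$ merges $M$ times these vectors. A one percent tolerance merges $g$ with $1.01g$. All four criteria preserve an optimal action, so they belong to the second case of Theorem 3.

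A Boltzmann policy at a fixed positive temperature determines the gap vector, and so belongs to the first case. With three or more actions, that case also contains much coarser criteria. For example, $(0,0,2)$ may be merged with $(0,1,1)$, although the two disagree about which actions are optimal.

### 6.2 Training targets for transfer

Theorem 1 suggests training an abstraction to predict the mean gap as well as the action. This costs one random bit per task. For $t$ tasks on a common state space with $R=1$, let the abstract state record, for each task, an optimal action and a bit with success probability $\bar g(s)/2$. Taking $\beta^*$ to be twice the relevant bit gives error zero on each task. This uses $(2A)^t$ abstract states, compared with $A^t$ for the actions alone.

The guarantee extends to any unseen task on which the same abstraction has small error, including every bounded potential-based reshaping of a training task. Errors may also be measured under a sampling distribution $\mu$. If every policy's state distribution at every step is at most $C\mu$, then $\eta$ is at most $C$ times the larger of the two average errors under $\mu$.

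### 6.3 Value-based abstractions

At $\lambda=0$, Theorem 1 covers abstractions that preserve an optimal action and its value (Li et al., 2006). These and the mean-gap abstractions are therefore the endpoints of a family that is learnable throughout.

The endpoint $\lambda=1$ is sharp. For $1<\lambda\le A$, put $\alpha=(A/\lambda-1)/(A-1)\in[0,1)$. Take an $A$-ary tree of depth $H$ with a uniform hidden action string. After $j$ departures from the string, pay a final Bernoulli reward of mean $\alpha^j$, where $0^0=1$. At every state,
$$\bar Q^*=\frac{1+(A-1)\alpha}{A}V^*=\frac{V^*}{\lambda}.$$
So the step number preserves both an optimal action and $V^*-\lambda\bar Q^*$. Lemma 3 with $p=\lambda^{-H}$ shows that accuracy $1/2$ requires at least $\frac34\lambda^H-2$ episodes.

## 7. Conclusion and Future Work

We classified all behavioral abstraction criteria by their worst-case sample complexity. Polynomial learning is possible exactly when the criterion preserves an optimal action and the mean gap. For two actions, the distortion of that one number also determines the dependence on the horizon, up to a logarithmic factor in the exponent.

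Several questions remain. Our algorithm takes exponential time, and the results do not explain the success of Q-learning on particular control tasks. The error tolerance in Theorem 1 shrinks with $K$, so rounding the mean gap into ever finer bins does not meet it. Whether a tolerance independent of $K$ is possible is an important question for continuous domains. We also leave open the horizon classification for three or more actions, and the classification of arbitrary criteria that use values as well as gaps.
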